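# A safeguarded iteration method for variational inequalities that are strongly monotone only on the common fixed point set of finitely many Lipschitz quasi-pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal F\neq\emptyset$ be the common fixed point set of finitely many Lipschitz quasi-pseudocontractions $T_i$ of a closed convex subset $\Omega$ of a real Hilbert space, with each $I-T_i$ demiclosed at zero. Zhou and Wang solved the variational inequality on $\mathcal F$ for a mapping $F$ that is Lipschitz continuous and strongly monotone on all of $\Omega$. We give an explicit, strongly convergent method that needs no monotonicity outside $\mathcal F$. It suffices that $F$ be continuous at the points of $\mathcal F$, bounded on bounded subsets of $\mathcal F$, and strongly monotone on $\mathcal F$ with a known modulus. A known growth condition on $\mathcal F$ may replace strong monotonicity. We also show that, under these hypotheses in $\ell^2$, no linear iteration with prescribed coefficients converges for all problems, and no deterministic method does so without a lower bound for the modulus.

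**MSC:** Primary 47J20; 47J25; secondary 47H09; 65K15

**Keywords:** variational inequalities; hybrid steepest descent method; quasi-pseudocontractions; nonmonotone mappings; strong convergence

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. Given $F:C\to H$, we consider the problem of finding $x^*\in C$ with

$$\langle Fx^*,y-x^*\rangle\ge0\quad\text{for all }y\in C. \tag{1.1}$$

We call $F$ *$\eta$-strongly monotone on $C$*, where $\eta>0$, if

$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2\quad\text{for all }x,y\in C. \tag{1.2}$$

If $F$ is also $k$-Lipschitz continuous, then (1.1) has exactly one solution. The projected gradient method $x_{n+1}=P_C(x_n-\mu Fx_n)$ converges to it for $0<\mu<2\eta/k^2$; see [1, 2]. Both facts involve $F$ on $C$ only.

When $C$ is the fixed point set of a nonexpansive mapping $T$, the projection $P_C$ is usually unavailable. Yamada [3] avoided it by the hybrid steepest descent method

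$$x_{n+1}=(I-\lambda_n\mu F)Tx_n. \tag{1.3}$$

Zhou and Wang [4] treated a much larger class of constraints. Let $\Omega\subset H$ be nonempty, closed and convex. A mapping $T:\Omega\to\Omega$ with a fixed point is *quasi-pseudocontractive* if $\langle x-Tx,x-p\rangle\ge0$ for all $x\in\Omega$ and $p\in\operatorname{Fix}(T)$. The mapping $I-T$ is *demiclosed at zero* if $v_j\rightharpoonup v$ and $v_j-Tv_j\to0$ imply $Tv=v$. The assumption of [4] on the constraints, which we keep, is the following.

**(T)** The mappings $T_1,\dots,T_N:\Omega\to\Omega$ are $L$-Lipschitz continuous and quasi-pseudocontractive, each $I-T_i$ is demiclosed at zero, and $\mathcal F:=\bigcap_{i=1}^N\operatorname{Fix}(T_i)\ne\emptyset$.

Combining (1.3) with Ishikawa's iteration [5], they considered

$$\begin{cases}y_{ni}=(1-\alpha_{ni})x_n+\alpha_{ni}T_ix_n,\\ x_{n+1}=P_\Omega\big[(I-\lambda_n\mu F)\big(\beta_{n0}x_n+\sum_{i=1}^N\beta_{ni}T_iy_{ni}\big)\big].\end{cases} \tag{1.4}$$

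By [4, Theorem 2.1], for suitable parameters this sequence converges strongly to the solution of (1.1) with $C=\mathcal F$, provided that $F$ is Lipschitz continuous and strongly monotone **on the whole of $\Omega$**.

An assumption outside the feasible set is usual in this theory, because the iterates are infeasible. Yamada requires strong monotonicity on $T(H)$. The general theorems of Gibali, Reich and Zalas [6] and of Cegielski, Reich and Zalas [7] require it on $H$. Recent bilevel methods such as [8] dispense with strong convexity but retain a convex objective. The closest results known to us are those of Fukushima [9] and of Cegielski, Gibali, Reich and Zalas [10]. They hold in Euclidean space, and they assume strong monotonicity on a neighborhood of the feasible set together with a global coercivity condition.

In this paper we remove every monotonicity assumption outside $\mathcal F$. A *gauge* is a continuous, strictly increasing function $\phi$ from $[0,\infty)$ onto itself. Our hypotheses on $F:\Omega\to H$ are these.

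**(F1)** $F$ is continuous at each point of $\mathcal F$ and bounded on bounded subsets of $\mathcal F$.

**(F2)** There are a gauge $\phi$ and a nonempty closed set $S\subset\mathcal F$ such that

$$\langle Fx,x-p\rangle\ge\phi\big(d(x,S)\big)\,d(x,S)\quad\text{for all }x\in\mathcal F,\ p\in S.$$

The method uses $\phi$ but not $S$, which turns out to be the solution set. Under (F1), $\eta$-strong monotonicity on $\mathcal F$ implies (F2) with $\phi(t)=\eta t$. Thus every problem covered by [4, Theorem 2.1] is covered here.

Scheme (1.4) can diverge under these hypotheses (Example 3.1), so we use it only as an inner iteration. Fix $x_0\in\Omega$ and $0<\alpha<1/(1+\sqrt{1+L^2})$, and put

$$Ux=(1-\alpha)x+\frac{\alpha}{N}\sum_{i=1}^NT_i\big((1-\alpha)x+\alpha T_ix\big). \tag{1.5}$$

For $a\in H$ and $m\ge1$, define $Q_ma:=v_m$ by the Halpern-type recursion [11]

$$v_1=x_0,\qquad v_{j+1}=P_\Omega\Big(\frac{jUv_j+a}{j+1}\Big). \tag{1.6}$$

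Let $\{m_n\}$ and $\{K_n\}$ be any sequences of positive integers tending to infinity. The $n$th round starts afresh from $x_0$ and computes $x_n$ as follows:

$$\begin{cases}
z_0=w_0=Q_{m_n}x_0,\qquad r_0=1+\phi^{-1}(\|Fz_0\|),\\[2pt]
z_{\ell+1}=Q_{m_n}(z_\ell-\gamma_\ell Fz_\ell),\\[2pt]
w_{\ell+1}=w_\ell+\min\Big\{1,\dfrac{18(r_\ell-r_{\ell+1})}{\|z_{\ell+1}-w_\ell\|}\Big\}(z_{\ell+1}-w_\ell),\qquad 0\le\ell<K_n,\\[2pt]
x_n=w_{K_n}.
\end{cases} \tag{1.7}$$

The minimum is read as $1$ if $z_{\ell+1}=w_\ell$. The step sizes and radii are given by

$$h_\ell=\frac{r_\ell}{2}\,\phi\Big(\frac{r_\ell}{2}\Big),\qquad \gamma_\ell=\frac{h_\ell}{\|Fz_\ell\|^2+\phi(r_\ell/2)^2},\qquad r_{\ell+1}=\sqrt{r_\ell^2-\gamma_\ell h_\ell}. \tag{1.8}$$

These formulas imply

$$\gamma_\ell^2\|Fz_\ell\|^2\le\gamma_\ell h_\ell\le r_\ell^2/4, \tag{1.9}$$

so the radii are positive and decreasing. The method stores a fixed number of vectors.

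We prove that $\{x_n\}$ converges strongly to a solution under (T), (F1) and (F2) (Theorem 2.1). With a simpler step rule we obtain a rate when $F$ is Lipschitz continuous and strongly monotone on $\mathcal F$ and the constraints satisfy a Hölder error bound (Theorem 2.2). Theorem 2.3 shows that some data-dependent coefficient, such as the one in the third line of (1.7), is unavoidable. Theorem 2.4 determines, for bounded domains in $\ell^2$, exactly how much a deterministic method must know about $\phi$.

Approximating the projection by an inner iteration is not new. Anh, Kim and Muu [12] prescribe a tolerance for the inner error, and Samadi and Yousefian [13] control that error through a sharpness assumption on the lower level. Assumption (T) supplies no such control. We therefore cannot tell how many of the points $z_\ell$ are accurate, and the later ones may lie where $F$ is arbitrary. The safeguard $w_\ell$ follows the accurate points and limits the total influence of the others. It is related in spirit to Lepskii's principle [14]. The estimate behind (1.8) is the classical one for subgradient methods [15].

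We need four lemmas. The first is the existence theorem of Browder and of Hartman and Stampacchia, in a special case.

**Lemma 1.1** [1, Chapter III] *If $C$ is nonempty, closed and convex, and $F:C\to H$ is continuous and strongly monotone on $C$, then (1.1) has a unique solution.*

The second contains Ishikawa's estimate [5], and we include its proof. Write

$$R(x)=\Big(\frac1N\sum_{i=1}^N\|x-T_ix\|^2\Big)^{1/2}.$$

**Lemma 1.2** *Assume (T), and let $c=\alpha^2(1-2\alpha-L^2\alpha^2)>0$. For all $x\in\Omega$ and $p\in\mathcal F$,*

$$\|Ux-p\|^2\le\|x-p\|^2-cR(x)^2,\qquad\|Ux-x\|\le R(x). \tag{1.10}$$

*Moreover, $\mathcal F$ is closed and convex.*

*Proof* Fix $i$, and put $g=x-T_ix$, $y=x-\alpha g$ and $u=x-T_iy$. Then $\|u-g\|\le L\alpha\|g\|$ and $y-T_iy=u-\alpha g$. Quasi-pseudocontractivity at $x$ and $y$ gives

$$\begin{aligned}\langle u,x-p\rangle&=\alpha\langle g,x-p\rangle+\langle u-\alpha g,y-p\rangle+\alpha\langle u-\alpha g,g\rangle\\&\ge\alpha\langle u,g\rangle-\alpha^2\|g\|^2.\end{aligned}$$

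Hence

$$\|x-\alpha u-p\|^2\le\|x-p\|^2+\alpha^2\big(\|u-g\|^2-(1-2\alpha)\|g\|^2\big)\le\|x-p\|^2-c\|g\|^2.$$

Also $\alpha\|u\|\le\alpha(1+L\alpha)\|g\|\le\|g\|$. Since $Ux$ is the average over $i$ of the points $x-\alpha u$, (1.10) follows by convexity.

By (1.10), $\operatorname{Fix}(U)=\mathcal F$. Consequently,

$$\mathcal F=\{p\in\Omega:\|Ux-p\|\le\|x-p\|\text{ for all }x\in\Omega\},$$

where the inclusion $\supset$ follows by taking $x=p$. Each inequality defines a closed convex set of points $p$. □

From now on $P=P_{\mathcal F}$. Since $U$ need not be nonexpansive, convergence of (1.6) for each fixed $a$ does not directly yield convergence for varying $a$. The next lemma provides it.

**Lemma 1.3** *Assume (T).*

(i) *If $a_n\to a$ and $m_n\to\infty$, then $Q_{m_n}a_n\to Pa$.*

(ii) *Let $\theta\in(0,1]$, and suppose that for each bounded $D\subset\Omega$ there is $c_D$ with*

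$$d(v,\mathcal F)\le c_DR(v)^\theta\quad\text{for all }v\in D. \tag{1.11}$$

*Then $\sup_{a\in A}\|Q_ma-Pa\|=O(m^{-\theta/(4-2\theta)})$ for each bounded $A\subset H$.*

*Proof* We first prove an estimate used in both parts. Let $p\in\mathcal F$ and $M\ge\max\{\|x_0-p\|,\|a-p\|\}$. Suppose that $\varepsilon,B\ge0$ satisfy

$$\langle a-p,v-p\rangle\le\varepsilon+BR(v)\quad\text{for all }v\in\Omega\text{ with }\|v-p\|\le M. \tag{1.12}$$

By induction, the points in (1.6) satisfy $\|v_j-p\|\le M$. Put $s_j=\|v_j-p\|^2$ and $\Gamma=M^2+(B+M)^2/c$. From (1.10) and (1.12),

$$\begin{aligned}(j+1)^2s_{j+1}&\le\|j(Uv_j-p)+(a-p)\|^2\\&\le j^2s_j-cj^2R(v_j)^2+2j\big(\varepsilon+(B+M)R(v_j)\big)+M^2\\&\le j^2s_j+2j\varepsilon+\Gamma.\end{aligned}$$

Summing over $j<m$ and using $s_1\le\Gamma$, we obtain

$$\|Q_ma-p\|^2\le\varepsilon+\frac{M^2+(B+M)^2/c}{m}. \tag{1.13}$$

(i) Let $p=Pa$, and let $M$ bound $\|x_0-p\|$ and all $\|a_n-p\|$. For each $\varepsilon>0$, (1.12) holds with some $B$. Indeed, otherwise there are $y_j\in\Omega$ with $\|y_j-p\|\le M$ and

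$$\langle a-p,y_j-p\rangle>\varepsilon+jR(y_j).$$

Then $R(y_j)\to0$, so by demiclosedness a weak cluster point $y$ of $\{y_j\}$ lies in $\mathcal F$. It satisfies $\langle a-p,y-p\rangle\ge\varepsilon$, which contradicts $p=Pa$.

It follows that (1.12) holds for $a_n$ with the same $p$ and $B$, and with $\varepsilon+M\|a_n-a\|$ in place of $\varepsilon$. By (1.13), $\limsup_n\|Q_{m_n}a_n-p\|^2\le\varepsilon$. As $\varepsilon$ is arbitrary, (i) follows.

(ii) Choose $M$ bounding $\|x_0-Pa\|$ and $\|a-Pa\|$ for all $a\in A$. Let $D$ consist of the points of $\Omega$ within distance $M$ of $P(A)$. For $a\in A$, $p=Pa$, $v\in D$ and $t\in(0,1]$,

$$\langle a-p,v-p\rangle\le\langle a-p,v-Pv\rangle\le Mc_DR(v)^\theta\le Mc_D\big(t^\theta+t^{\theta-1}R(v)\big).$$

Thus (1.13) gives $\|Q_ma-Pa\|^2=O(t^\theta+t^{2\theta-2}/m)$, uniformly in $a$ and $t$. Take $t=m^{-1/(2-\theta)}$. □

The last lemma describes the safeguard. It assumes nothing about $z_j$ for $j>\ell$.

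**Lemma 1.4** *Let $r_0\ge\dots\ge r_K>0$ and $z_0,\dots,z_K\in H$. Define $w_0=z_0$ and $w_1,\dots,w_K$ by the third line of (1.7). If $x^*\in H$ and $\ell\le K$ satisfy $\|z_j-x^*\|\le3r_j$ for $0\le j\le\ell$, then*

$$\|w_K-x^*\|\le24r_\ell.$$

*Proof* We show by induction that $\|w_j-x^*\|\le6r_j$ for $j\le\ell$. This is clear for $j=0$. For $j<\ell$, write $w_{j+1}=(1-t)w_j+tz_{j+1}$, where $t$ is the minimum in (1.7). If $t=1$, the claim is immediate. Otherwise $\|z_{j+1}-w_j\|\le9r_j$ gives $t\ge2(r_j-r_{j+1})/r_j$, and so

$$\|w_{j+1}-x^*\|\le6(1-t)r_j+3tr_j=6r_j-3tr_j\le6r_{j+1}.$$

Finally, $\|w_K-w_\ell\|\le18\sum_{j=\ell}^{K-1}(r_j-r_{j+1})\le18r_\ell$. □

## 2 Main results

**Theorem 2.1** *Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space $H$. Assume (T), (F1) and (F2). Let $\{x_n\}$ be defined by (1.5)–(1.8), with the gauge $\phi$ of (F2) and any positive integers $m_n\to\infty$ and $K_n\to\infty$. Then $S$ is the solution set of (1.1) with $C=\mathcal F$, and $\{x_n\}$ converges strongly to a point of $S$.*

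*Proof* We begin by identifying $S$. Let $p\in S$ and $y\in\mathcal F$. Applying (F2) at $p+t(y-p)$ gives $\langle F(p+t(y-p)),y-p\rangle\ge0$ for $0<t\le1$. Letting $t\to0$ shows that $p$ solves (1.1). Conversely, any solution $x$ satisfies $\langle Fx,x-p\rangle\le0$, so $d(x,S)=0$ by (F2).

Next we study the iteration with exact projections, which serves only for comparison. Put

$$z_0=Px_0,\qquad r_0=1+\phi^{-1}(\|Fz_0\|),\qquad z_{\ell+1}=P(z_\ell-\gamma_\ell Fz_\ell)\quad(\ell\ge0),$$

with $\gamma_\ell$ and $r_{\ell+1}$ given by (1.8). Let $d_\ell=d(z_\ell,S)$. We claim that

$$d_\ell\le r_\ell\quad\text{for all }\ell\ge0. \tag{2.1}$$

By (F2), $\phi(d_0)d_0\le\|Fz_0\|d_0$, so $d_0\le r_0-1$. Since $z_\ell\in\mathcal F$, (F2) and (1.9) give, for each $p\in S$,

$$\|z_{\ell+1}-p\|^2\le\|z_\ell-p\|^2-2\gamma_\ell\phi(d_\ell)d_\ell+\gamma_\ell h_\ell. \tag{2.2}$$

Suppose that $d_\ell\le r_\ell$, and take the infimum over $p\in S$. If $d_\ell\ge r_\ell/2$, then $\phi(d_\ell)d_\ell\ge h_\ell$, whence

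$$d_{\ell+1}^2\le r_\ell^2-\gamma_\ell h_\ell=r_{\ell+1}^2.$$

If $d_\ell<r_\ell/2$, then (1.9) gives $d_{\ell+1}^2\le r_\ell^2/2\le r_{\ell+1}^2$. This proves (2.1).

Because $\gamma_\ell h_\ell=r_\ell^2-r_{\ell+1}^2$, summing (2.2) yields

$$\|z_j-p\|^2\le\|z_\ell-p\|^2+r_\ell^2\quad\text{for all }j\ge\ell,\ p\in S. \tag{2.3}$$

Thus $\{z_\ell\}$ is a bounded sequence in $\mathcal F$, and $\{Fz_\ell\}$ is bounded by (F1). If $\inf_\ell r_\ell$ were positive, the numbers

$$r_\ell^2-r_{\ell+1}^2=\frac{h_\ell^2}{\|Fz_\ell\|^2+\phi(r_\ell/2)^2}$$

would be bounded away from zero, which is impossible. Hence $r_\ell\to0$.

By (2.1), (2.3) and the triangle inequality, $\|z_j-z_\ell\|\le(1+\sqrt2)r_\ell$ for $j\ge\ell$. Therefore $\{z_\ell\}$ converges to some $x^*\in S$, and

$$\|z_\ell-x^*\|<3r_\ell\quad\text{for all }\ell\ge0. \tag{2.4}$$

We now turn to the computed points. Denote the quantities of the $n$th round by $z_\ell^n$, $r_\ell^n$ and $\gamma_\ell^n$. For fixed $\ell$ they are defined for all large $n$. We claim that

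$$z_\ell^n\to z_\ell\quad\text{and}\quad r_\ell^n\to r_\ell\qquad(n\to\infty). \tag{2.5}$$

For $\ell=0$, this follows from Lemma 1.3(i) and the continuity of $F$ at $z_0\in\mathcal F$. Suppose that it holds for $\ell$. Since $z_\ell\in\mathcal F$, we have $Fz_\ell^n\to Fz_\ell$. The formulas (1.8) are continuous for positive radii, so $\gamma_\ell^n\to\gamma_\ell$ and $r_{\ell+1}^n\to r_{\ell+1}$. Lemma 1.3(i) then gives

$$z_{\ell+1}^n=Q_{m_n}(z_\ell^n-\gamma_\ell^nFz_\ell^n)\to P(z_\ell-\gamma_\ell Fz_\ell)=z_{\ell+1}.$$

Finally, fix $\ell$. By (2.5) and the strict inequalities (2.4), for all large $n$ we have $K_n\ge\ell$ and $\|z_j^n-x^*\|\le3r_j^n$ for $0\le j\le\ell$. Lemma 1.4 yields

$$\limsup_{n\to\infty}\|x_n-x^*\|\le24r_\ell.$$

Letting $\ell\to\infty$ gives $x_n\to x^*$. □

**Remark 2.1** No relation between $m_n$ and $K_n$ is required. The constraints enter the proof only through Lemma 1.3(i) and the fact that $\mathcal F$ is closed and convex. Any other mappings $Q_m:H\to\Omega$ with the property in Lemma 1.3(i) may therefore be used.

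**Corollary 2.1** *Assume (T) and (F1), and let $F$ be $\eta$-strongly monotone on $\mathcal F$. Then the sequence defined by (1.5)–(1.8) with $\phi(t)=\eta t$ converges strongly to the unique solution of (1.1) with $C=\mathcal F$.*

*Proof* The solution $x^*$ exists by Lemma 1.1. For $x\in\mathcal F$,

$$\langle Fx,x-x^*\rangle\ge\langle Fx-Fx^*,x-x^*\rangle\ge\eta\|x-x^*\|^2.$$

Thus (F2) holds with $S=\{x^*\}$. □

**Corollary 2.2** *Assume (T). Let $f:H\to\mathbb R$ be continuously differentiable, with $\nabla f$ bounded on bounded subsets of $\mathcal F$. Suppose that the restriction of $f$ to $\mathcal F$ is convex, has a nonempty set $S$ of minimizers, and satisfies*

$$f(x)-\min_{\mathcal F}f\ge\phi\big(d(x,S)\big)\,d(x,S)\quad\text{for all }x\in\mathcal F$$

*for a gauge $\phi$. Then the sequence defined by (1.5)–(1.8) with $F=\nabla f$ converges strongly to a point of $S$.*

*Proof* Convexity on $\mathcal F$ gives $\langle\nabla f(x),x-p\rangle\ge f(x)-f(p)$ for $x\in\mathcal F$ and $p\in S$. This implies (F2). □

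**Corollary 2.3** *In Theorem 2.1, the Lipschitz continuity of the $T_i$ may be dropped if, for some $\kappa\in[0,1)$,*

$$\|T_ix-p\|^2\le\|x-p\|^2+\kappa\|x-T_ix\|^2\quad\text{for all }x\in\Omega,\ p\in\mathcal F,\ 1\le i\le N,$$

*and (1.5) is replaced by $U=(1-\tau)I+\frac\tau N\sum_iT_i$ with $\tau=(1-\kappa)/2$.*

*Proof* The hypothesis says that $\langle x-T_ix,x-p\rangle\ge\tau\|x-T_ix\|^2$. It gives (1.10) with $c=\tau^2$, and Lipschitz continuity was used only to prove (1.10). □

For Lipschitz continuous $F$ a simpler step rule is available. It exploits an error bound when one holds, without knowing its exponent or constants.

**Theorem 2.2** *Assume (T). Let $F$ be $k$-Lipschitz continuous on $\Omega$ and $\eta$-strongly monotone on $\mathcal F$, where $0<\eta\le k$. In (1.7), take $\phi(t)=\eta t$ and replace (1.8) by*

$$\gamma_\ell=\mu:=\frac{\eta}{k^2},\qquad r_{\ell+1}=qr_\ell,\qquad q:=1-\frac{\eta^2}{2k^2}. \tag{2.6}$$

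*Then $\{x_n\}$ converges strongly to the solution $x^*$ of (1.1) with $C=\mathcal F$. If, in addition, (1.11) holds, then*

$$\|x_n-x^*\|=O\big(m_n^{-\theta/(4-2\theta)}+q^{K_n}\big).$$

*Proof* Since $x^*=P(x^*-\mu Fx^*)$, we have

$$\|P(z-\mu Fz)-x^*\|\le\sqrt{1-\eta^2/k^2}\,\|z-x^*\|\le q\|z-x^*\|\quad\text{for all }z\in\mathcal F. \tag{2.7}$$

The exact iteration satisfies $\|z_0-x^*\|\le r_0-1$ as before, and hence $\|z_\ell-x^*\|\le r_\ell\to0$. So (2.4) holds, and the rest of the proof of Theorem 2.1 applies unchanged.

Now assume (1.11), and put $\bar r=\sup_nr_0^n<\infty$. Let $A$ be the bounded set consisting of $x_0$ and all points $z-\mu Fz$ with $z\in\Omega$ and $\|z-x^*\|\le3\bar r$. By Lemma 1.3(ii),

$$\delta_n:=\sup_{a\in A}\|Q_{m_n}a-Pa\|=O\big(m_n^{-\theta/(4-2\theta)}\big).$$

Take $n$ so large that $\|z_0^n-x^*\|\le r_0^n$ and $2\delta_n\le1-q$. Let $\ell$ be the largest index in $\{0,\dots,K_n\}$ with $q^\ell\ge2\delta_n/(1-q)$. We claim that, for $j\le\ell$,

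$$d(z_j^n,\mathcal F)\le\delta_n,\qquad\|z_j^n-x^*\|\le r_j^n+\frac{4\delta_n}{1-q}\le3r_j^n. \tag{2.8}$$

The last inequality holds because $r_j^n\ge q^j$, and the other two hold for $j=0$. If they hold for some $j<\ell$, then $z_j^n-\mu Fz_j^n\in A$, so $d(z_{j+1}^n,\mathcal F)\le\delta_n$. Applying (2.7) at $Pz_j^n$ and using $\mu k\le1$, we get

$$\|z_{j+1}^n-x^*\|\le\delta_n+(1+\mu k)\delta_n+q\|Pz_j^n-x^*\|\le q\|z_j^n-x^*\|+4\delta_n.$$

This proves (2.8). By Lemma 1.4 and the maximality of $\ell$,

$$\|x_n-x^*\|\le24\bar rq^\ell\le24\bar r\Big(q^{K_n}+\frac{2\delta_n}{q(1-q)}\Big).\qquad\square$$

**Remark 2.2** Assume (1.11) in Theorem 2.2, and take $K_n=n$ and $m_n=\lceil q^{-2n}\rceil$. The first $n$ rounds then use $E=O(nm_n)$ evaluations, and the error is $O\big((\log E/E)^{\theta/(4-2\theta)}\big)$.

We next show that no change of parameters can repair (1.4). For $\Omega=H$ and one mapping $T$, a *linear iteration with prescribed coefficients* is a recursion

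$$\xi_0=0,\qquad\xi_{m+1}=\sum_{j=0}^m\big(a_{mj}\xi_j+a'_{mj}T\xi_j+a''_{mj}F\xi_j\big).$$

Its real coefficients are fixed in advance, and its output $\{x_n\}$ is a subsequence of $\{\xi_m\}$ whose indices are also fixed in advance. This includes (1.3) and (1.4) started at $0$, with any prescribed parameters and inertial terms. It also includes (1.7) with $x_0=0$ and rule (2.6), if the output $w_{K_n}$ is replaced by $z_{K_n}$.

**Theorem 2.3** *On a separable infinite-dimensional real Hilbert space there are linear operators $T$ and $D$ of norm at most $1$ with the following properties. The mapping $T$ satisfies (T). For every $b$, the mapping $Fx=Dx-b$ is $\frac12$-strongly monotone on $\operatorname{Fix}(T)$. Yet for every linear iteration with prescribed coefficients there is $b$ for which the output does not converge, even weakly, to the solution of (1.1) with $C=\operatorname{Fix}(T)$.*

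*Proof* Regard complex $\ell^2$ as a real Hilbert space. Let $(t_j,d_j)$ enumerate the following pairs:

- all $(t,d)$ with $t\in\mathbb Q\cap[0,1)$, $d\in\mathbb Q+i\mathbb Q$ and $|d|\le1$;
- all $(1,d)$ with $d\in\mathbb Q\cap[\frac12,1)$.

Put $T=\operatorname{diag}(t_j)$ and $D=\operatorname{diag}(d_j)$. Being linear and nonexpansive, $T$ satisfies (T). Its fixed points are the sequences supported on $J=\{j:t_j=1\}$. Hence $F$ is $\frac12$-strongly monotone on $\operatorname{Fix}(T)$, and the $j$th coordinate of the solution is $b_j/d_j$ for $j\in J$.

By induction, $x_n=p_n(T,D)b$ for polynomials $p_n$ that do not depend on $b$. Suppose that $\{x_n\}$ converges weakly to the solution for every $b$. The uniform boundedness principle gives

$$\sup_{n,j}|p_n(t_j,d_j)|<\infty.$$

By density and continuity, the polynomials $p_n(1,\cdot)$ are uniformly bounded on the unit disc. By Montel's theorem, a subsequence converges on the open disc to a holomorphic function $g$.

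Taking $b$ to be the $j$th unit vector shows that $g(d_j)=1/d_j$ for $j\in J$. The identity theorem now gives $\zeta g(\zeta)=1$ throughout the open disc, which is false at $\zeta=0$. □

Finally, we ask whether $\phi$ must be known. For a nonempty set $\Phi$ of gauges, let $\mathcal P(\Phi)$ be the class of problems in real $\ell^2$ that have bounded $\Omega$ and satisfy (T), (F1) and (F2) for some $\phi\in\Phi$.

A *deterministic method* is given $\Phi$, $\Omega$, $N$ and $L$. At step $n$ it names an approximation $x_n$ and a point $y_n\in\Omega$, and then receives $Fy_n,T_1y_n,\dots,T_Ny_n$. Its choices may depend in any way on the values received earlier.

**Theorem 2.4** *There is a deterministic method that converges strongly to a solution of every problem in $\mathcal P(\Phi)$ if and only if*

$$\inf_{\phi\in\Phi}\phi(t)>0\quad\text{for every }t>0. \tag{2.9}$$

*If (2.9) fails, every deterministic method fails on a problem in $\mathcal P(\Phi)$ in which $N=1$, $T_1$ is linear and nonexpansive, and $F$ is affine, $1$-Lipschitz continuous and strongly monotone on $\mathcal F$.*

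*Proof* Suppose that (2.9) holds, and put $\psi=\inf_{\phi\in\Phi}\phi$. This function is nondecreasing. Therefore

$$\phi_0(t)=\frac1{1+\operatorname{diam}\Omega}\int_0^t\psi(s)\,ds$$

is a gauge with $\phi_0\le\psi$ on $[0,\operatorname{diam}\Omega]$. Every problem in $\mathcal P(\Phi)$ with domain $\Omega$ satisfies (F2) with $\phi_0$. Theorem 2.1 provides the method, which repeats its latest output while a round is in progress.

Now suppose that (2.9) fails. Then $\inf_{\phi\in\Phi}\phi(2\varrho)=0$ for some $\varrho\in(0,\frac12]$. Let $\{e_n\}$ be the standard basis, let $\Omega$ be the closed ball of radius $\varrho$ about $0$, and put

$$N=L=1,\qquad Fx=\big(\langle x,e_1\rangle-1\big)e_1.$$

Given a method, we construct $T$ while it runs, following the resisting oracle technique of Nemirovsky and Yudin [16].

Start with $Y_0=\{0\}$, $v_0=e_1$ and $E_0=\mathbb Rv_0$. When the method has named $x_n$ and $y_n$, set

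$$\varepsilon_n=\begin{cases}1,&\|x_n\|\ge\varrho/2,\\2^{-n},&\|x_n\|<\varrho/2,\end{cases}\qquad Y_n=E_{n-1}+\operatorname{span}\{y_n,e_n\}.$$

Choose a unit vector $f_n\perp Y_n$, and define

$$v_n=v_{n-1}+\varepsilon_nf_n,\qquad E_n=Y_n+\mathbb Rf_n,\qquad W_n=E_n\cap(Y_{n-1}+\mathbb Rv_n)^\perp.$$

Return $Fy_n$, and return $y_n-\sum_{j\le n}2^{-j}P_{W_j}y_n$ as the value of $T$ at $y_n$. For $j>n$ we have $y_n\in Y_{j-1}$ and $Y_{j-1}\perp W_j$. Hence all the answers agree with the operator

$$T=I-\sum_{j=1}^\infty2^{-j}P_{W_j}.$$

This operator is linear and self-adjoint, with $0\le T\le I$. It maps $\Omega$ into itself and satisfies (T). Its fixed points in $\ell^2$ form the subspace $Z=\bigcap_jW_j^\perp$.

The vectors $e_1,f_1,f_2,\dots$ are orthonormal. Thus $\langle v_n,e_1\rangle=1$ and $\|v_n\|^2=1+\sum_{j\le n}\varepsilon_j^2$. Also $v_n\notin Y_n$. We claim that

$$E_n\cap W_1^\perp\cap\dots\cap W_n^\perp=\mathbb Rv_n. \tag{2.10}$$

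This is clear for $n=0$. Assume it for $n-1$. By definition $v_n\perp W_n$, and for $j<n$ both $v_{n-1}$ and $f_n$ are orthogonal to $W_j$. So $v_n$ belongs to the left side. Conversely, a vector of the left side lies in $E_n\cap W_n^\perp$, and so has the form $y+sv_n$ with $y\in Y_{n-1}$. Then $y\perp W_j$ for $j<n$, whence $y\in\mathbb Rv_{n-1}\cap Y_{n-1}=\{0\}$. This proves (2.10).

If $z\in Z$, then $P_{E_n}z$ belongs to the left side of (2.10), so $P_{E_n}z=\langle z,e_1\rangle v_n$. Since $e_1,\dots,e_n\in E_n$, it follows that

$$\langle z,e_1\rangle v_n\to z\quad\text{for all }z\in Z. \tag{2.11}$$

*Case 1.* $\|x_n\|\ge\varrho/2$ for infinitely many $n$. Then $\|v_n\|\to\infty$, and (2.11) forces $Z=\{0\}$. Hence $\mathcal F=\{0\}$, and both (F2) and strong monotonicity on $\mathcal F$ hold trivially. The solution is $0$, but $x_n\not\to0$.

*Case 2.* $\|x_n\|<\varrho/2$ for all large $n$. Then $\{v_n\}$ converges to some $v$ with $\langle v,e_1\rangle=1$. By (2.10) and (2.11), $Z=\mathbb Rv$. The mapping $F$ is $\|v\|^{-2}$-strongly monotone on $\mathcal F=\Omega\cap\mathbb Rv$. With $x^*=\varrho v/\|v\|$, every $x\in\mathcal F$ satisfies

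$$\langle Fx,x-x^*\rangle=\big(1-\langle x,e_1\rangle\big)\frac{\|x-x^*\|}{\|v\|}\ge\frac{\|x-x^*\|}{2\|v\|}.$$

So (F2) holds with $S=\{x^*\}$ and any $\phi\in\Phi$ for which $\phi(2\varrho)\le1/(2\|v\|)$. Since $\|x^*\|=\varrho$, the sequence $\{x_n\}$ does not converge to the solution. □

**Remark 2.3** Taking $\Phi=\{t\mapsto\eta t:\eta>0\}$ shows that the knowledge of $\eta$ in Corollary 2.1 cannot be dispensed with. Any positive lower bound for $\eta$ suffices, and no Lipschitz constant of $F$ is needed. This resembles Bakushinskii's observation [17] that an ill-posed problem cannot be regularized without knowledge of the noise level.

## 3 Examples

**Example 3.1** Let $\Omega=H=\mathbb R\times L^2(0,1)$, and define

$$T(\xi,g)=\big(\xi,\,s\mapsto sg(s)\big),\qquad F(\xi,g)=(\xi,-g).$$

Then $\mathcal F=\mathbb R\times\{0\}$ and $x^*=0$, and we may take $L=k=\eta=1$. The mapping $F$ is not monotone on any neighborhood of $\mathcal F$. Adding a penalty does not restore monotonicity: $F+\sigma(I-T)$ multiplies $g$ by $\sigma(1-s)-1$, which is negative near $s=1$ for every $\sigma$.

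With $\alpha=\frac14$, the mapping $U$ multiplies $g$ by

$$u(s)=1-\tfrac14(1-s)\big(1+\tfrac s4\big),\qquad s\le u(s)\le1-\tfrac14(1-s).$$

Run (1.4) from $x_1=(0,1)$ with $\alpha_{n1}=\beta_{n1}=\frac14$, $\beta_{n0}=\frac34$, $\mu=1$ and $\lambda_n=1/(n+1)$. These parameters meet the conditions of [4]. We obtain $x_n=\big(0,\frac{n+1}2u^{n-1}\big)$, so

$$\|x_n\|\ge\frac{n+1}{2\sqrt{2n-1}}\to\infty.$$

Taking $\Omega$ to be the closed unit ball does not restore convergence. The iterates are then positive multiples of those above. If they tended to $0$, the projection would eventually be inactive, and the multiples would be eventually constant. This contradicts the displayed growth.

Now run (1.7) with rule (2.6) on $\Omega=H$, taking $x_0=(0,1)$, $m_n=16^n$ and any $K_n\ge n$. Here $\mu=1$ and $q=\frac12$. All first coordinates vanish, and on the second coordinate

$$Q_ma=\frac1m\Big(u^{m-1}+a\sum_{j=0}^{m-2}u^j\Big),\qquad z_{\ell+1}=Q_m(2z_\ell),\qquad m=m_n.$$

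It follows that $0\le z_0\le\min\{1,4/(m(1-s))\}$. Hence $\|z_0\|^2\le8/m$ and $1\le r_0\le2$. By induction, $0\le z_\ell\le2^\ell z_0$, so $\|z_\ell\|\le3\cdot2^{-\ell}\le3r_\ell$ for $\ell\le n$. Lemma 1.4 gives

$$\|x_n-x^*\|\le48\cdot2^{-n}=48\,m_n^{-1/4}.$$

**Example 3.2** Let $A:H\to H$ and $B:H\to H'$ be bounded linear operators between Hilbert spaces, with $\|B\|\le1$. Let $b\in H$ and $g\in B(H)$. Consider the problem

$$Bx=g,\qquad Ax-b\perp\ker B,$$

and assume only that $\langle Av,v\rangle\ge\eta\|v\|^2$ for $v\in\ker B$, with a known $\eta>0$. This is the first of Brezzi's two conditions for saddle point problems [18].

The mapping $Tx=x-B^*(Bx-g)$ is affine and nonexpansive, and $\operatorname{Fix}(T)=\{x:Bx=g\}$. Corollary 2.1, with $Fx=Ax-b$, gives strong convergence to the unique solution. Brezzi's second condition, the inf-sup condition, is not needed. In particular, $A$ may be indefinite, the range of $B$ need not be closed, and a Lagrange multiplier need not exist.
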